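# Fuel Consumption of the Interior Point Flow for Dynamic Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction-correction interior point flow of Fazlyab, Paternain, Preciado and Ribeiro tracks the solution of a time varying convex program by sending its barrier parameter to infinity. The solution typically has corners where the active set changes, so the peak acceleration of the flow diverges. We ask whether a vehicle can still afford to follow the flow, with fuel measured by the integral of the norm of its acceleration. Under Slater's condition and the constant rank condition, it can. On every horizon, the fuel used by the flow is at most a constant plus a constant multiple of the fuel used by the signal that moves the problem. Linear independence and strict complementarity are not needed, and the active set may change infinitely often. The constant rank condition is necessary if objectives and right-hand sides may move freely. The bound fails for barriers arbitrarily close to the logarithm.

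## I. Introduction

A static optimization algorithm is judged by the point where it stops. In a time varying problem the output is the whole trajectory, and in robotic applications a vehicle has to travel along it. The interior point flow of [1], [2] generates such a trajectory from a Newton correction, a prediction term, a vanishing slack and a barrier parameter $c(t)\to\infty$. Its tracking error tends to zero; see [3] for a survey. As $c(t)$ grows, however, the flow turns ever more sharply at changes of the active set. Convergence of positions says nothing about the cost of these turns.

Much is known about the motion of the exact optimizer. Explicit speed bounds hold when the active gradients are independent [4]. Under Slater's condition and the constant rank condition of Janin [5], the optimizer of a strongly convex program is a continuous selection of finitely many smooth maps [6]. Continuous selections of $C^2$ maps are locally differences of convex maps [7], from which one can bound the variation of the optimizer's velocity. Under Slater's condition alone even Lipschitz continuity can fail [8], [9].

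The barrier trajectory is not such a selection, because it responds to all constraints at once. For linear constraints with fixed normals, its speed is controlled by classical bounds on scaled projections [10], [11]. Its second derivatives have been bounded pointwise for linear model predictive control [12], but any pointwise bound must diverge with $c$ at a corner. Integrated second order bounds are known for the central path of a fixed linear program, whose total curvature can be estimated by algebraic degree [13] and can be exponential in the dimension [14]. Degree arguments do not cover a problem driven by an arbitrary signal. We know of no bound on the integrated acceleration of the flow that is uniform in $c$, even for independent constraints.

This paper proves such a bound for the setting of Section II. The results are as follows. (i) The second derivative of the barrier minimizer is dominated pointwise by finitely many explicit terms, each of which can be integrated along any curve (Lemmas 1 and 2). (ii) The minimizer therefore amplifies fuel by a bounded factor, jointly in the data and in $c^{-1/2}$ (Theorem 1). (iii) The flow inherits this bound for any gain matrix and initial point (Theorem 2). (iv) The constant rank condition characterizes the bounded factor, and the logarithm cannot be replaced by an arbitrary nearby barrier (Section IV). Our ordering of constraints by the size of their slacks is in the spirit of Vavasis and Ye [15]. The scale $c^{-1/2}$ is familiar from static problems without strict complementarity [16].

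*Notation.* We write $|\cdot|$ for the Euclidean norm, and $X'(w)v$ and $X''(w)[v,v]$ for the first two derivatives of a map $X$ in the direction $v$. A *curve* is a $C^1$ function of time whose derivative is locally absolutely continuous. Both $a\lesssim b$ and $a=O(b)$ mean $|a|\le Cb$ for a constant $C$. For positive numbers, $a\asymp b$ means $a\lesssim b\lesssim a$.

## II. Problem Statement

Let a parameter $\theta\in\mathbb R^q$ collect the moving data, such as the positions of targets, and consider

$$
x^\star(\theta):=\arg\min_{x\in\mathbb R^n} f_0(x,\theta)\quad\text{s.t.}\quad f_j(x,\theta)\le0,\quad j=1,\dots,p. \tag{1}
$$

Given a signal $\theta(t)$, a barrier parameter $c(t)>0$ and a slack $s(t)\ge0$, define

$$
\Phi(x,t)=f_0(x,\theta(t))-\frac1{c(t)}\sum_{j=1}^p\log\big(s(t)-f_j(x,\theta(t))\big). \tag{2}
$$

The flow of [1], with a symmetric positive definite gain $P$, is

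$$
\dot z=-\nabla_{xx}^{-1}\Phi(z,t)\,\big[P\nabla_x\Phi(z,t)+\nabla_{xt}\Phi(z,t)\big]. \tag{3}
$$

The initial point $x_0$ is arbitrary, provided $s(0)>\max_jf_j(x_0,\theta(0))$. We define the *fuel* of a curve $y$ on $[0,T]$ as

$$
J_T(y)=|\dot y(0)|+\int_0^T|\ddot y(t)|\,dt. \tag{4}
$$

This is the total impulse that a unit mass, initially at rest, needs in order to follow $y$. Our goal is to bound $J_T(z)$ in terms of $J_T(\theta)$.

**Assumption 1.** The functions $f_0,\dots,f_p$ are $C^3$ in $(x,\theta)$ and convex in $x$, and $\nabla_{xx}f_0\succeq mI$ for some $m>0$.

The *constant rank condition* holds at a feasible pair $(\bar x,\bar\theta)$ if, for every set $S$ of constraints active there, the family $\{\nabla_xf_j(x,\theta)\}_{j\in S}$ has constant rank near $(\bar x,\bar\theta)$. We call $\theta$ *regular* if (1) has a strictly feasible point and the constant rank condition holds at $(x^\star(\theta),\theta)$.

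**Assumption 2.** The signal $\theta(t)$ is a curve in a compact set $\Theta$ of regular parameters.

The constant rank condition holds when the active gradients are independent. An example from [1] is a team of agents that must each stay within a given distance of its own target. The condition also holds for every system $Ax\le b(\theta)$, however degenerate. Multipliers need not be unique, and active constraints may have zero multipliers.

**Assumption 3.** The functions $s(t)$ and $\varepsilon(t):=c(t)^{-1/2}$ are curves that tend to zero and have finite fuel on $[0,\infty)$.

Convex decreasing curves have finite fuel, so the exponential schedules of [1] qualify at all rates. Assumptions 1 and 2 ask for more than is needed for convergence in [1]. Section IV shows that the hypotheses of [1] alone do not give a fuel bound.

We begin with one constraint in Section III-A, treat general constraints in Section III-B, and return to the flow in Section III-C.

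## III. Fuel Bounds for the Interior Point Flow

The central object is the barrier minimizer

$$
X(w)=\arg\min_x\Big\{f_0(x,\theta)-\varepsilon^2\sum_{j=1}^p\log(-f_j(x,\theta))\Big\},\qquad w=(\theta,\varepsilon). \tag{5}
$$

By the implicit function theorem, $X$ is $C^2$ wherever $\varepsilon>0$ and (1) is strictly feasible.

### A. A single constraint

For the scalar problem of minimizing $\frac12(x-\theta)^2$ subject to $x\ge0$,

$$
X(\theta,\varepsilon)=\tfrac12\big(\theta+\sqrt{\theta^2+4\varepsilon^2}\big). \tag{6}
$$

If $\theta$ crosses zero at unit speed with $\varepsilon$ fixed, then $\int|\ddot X|^a\,dt$ is of order $\varepsilon^{1-a}$ for $a\ge1$. Thus $a=1$ is the only such exponent for which a uniform bound is possible.

The nonlinear part of (6) is the norm of a planar vector. For a planar curve $Y=(Y_1,Y_2)$, put

$$
Q(Y_1,Y_2)=\frac{(Y_1\dot Y_2-Y_2\dot Y_1)^2}{(Y_1^2+Y_2^2)^{3/2}}, \tag{7}
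$$

with $Q=0$ where $Y=0$. This is the centrifugal term in the second derivative of $|Y|$. The classical virial computation bounds its integral.

**Lemma 1.** Let $\chi\ge0$ be $C^1$ on $[0,T]$, and let $Y$ be a planar curve defined on a relative neighborhood of the support of $\chi$. Then

$$
\int_0^T\chi\,Q(Y_1,Y_2)\,dt\le2\max\big(\chi|\dot Y|\big)+\int_0^T\big(|\dot\chi||\dot Y|+\chi|\ddot Y|\big)\,dt. \tag{8}
$$

*Proof.* Appendix A gives the computation. ∎

The bound does not depend on how often or how closely $Y$ approaches the origin.

### B. General constraints

With several constraints, the slacks can have any size between $\varepsilon^2$ and $1$, and dependent constraints interact at all these scales. The next lemma shows that terms of the form (7) still account for all of the acceleration.

**Lemma 2.** Let Assumption 1 hold and let $\theta_0$ be regular. There are a neighborhood $\mathcal N$ of $(\theta_0,0)$, a constant $C$, and finitely many $C^2$ functions $h_i(\theta)$ with the following property. Let $\mathcal G$ consist of the functions

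$$
\varepsilon,\qquad h_i,\qquad \varepsilon^2\big/\sqrt{h_i^2+\varepsilon^2}.
$$

For every $w\in\mathcal N$ with $\varepsilon>0$ and every direction $v$,

$$
|X'(w)v|\le C|v|, \tag{9}
$$

$$
|X''(w)[v,v]|\le C\Big(|v|^2+\sum_{G_1,G_2\in\mathcal G}Q(G_1,G_2)\Big), \tag{10}
$$

where the dots in $Q$ denote derivatives in the direction $v$.

*Proof.* This is the main technical step and occupies Appendix B. ∎

The functions $h_i$ are slacks and multipliers of equality constrained subproblems of (1). The idea of the proof is as follows. Up to errors measured by $Q$, the members of $\mathcal G$ of a given size grow or shrink at a common relative rate. The actual slacks of that size follow the same rate. Because the logarithm is scale invariant, this common motion cancels in the second derivative.

### C. The flow

Combining the two lemmas bounds the factor by which $X$ amplifies fuel.

**Theorem 1.** Let Assumption 1 hold and let $\mathcal K\subset\mathbb R^q\times[0,\infty)$ be compact. Suppose that (1) is strictly feasible for every $(\theta,\varepsilon)\in\mathcal K$, and that $\theta$ is regular whenever $(\theta,0)\in\mathcal K$. There is a constant $C$ such that

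$$
J_T(X\circ w)\le C\,J_T(w) \tag{11}
$$

for every $T>0$ and every curve $w:[0,T]\to\mathcal K\cap\{\varepsilon>0\}$.

*Proof.* The argument is given in Appendix C. ∎

The slack and the transient of (3) can be treated as additional parameters. This answers the question of Section II.

**Theorem 2.** Under Assumptions 1–3, the solution of (3) satisfies

$$
J_T(z)\le C\big(1+J_T(\theta)\big)\qquad\text{for all }T>0. \tag{12}
$$

The constant depends only on the functions $f_j$, the set $\Theta$, the gain $P$, the schedules, and $\nabla_x\Phi(x_0,0)$.

*Proof.* As observed in [1], the chain rule makes (3) equivalent to

$$
\nabla_x\Phi(z(t),t)=g(t),\qquad g(t):=e^{-Pt}\nabla_x\Phi(x_0,0).
$$

Hence the solution exists for all times and equals the minimizer (5) for the objective $f_0-g^Tx$ and the constraints $f_j-s\le0$. These data satisfy Assumption 1 with the enlarged parameter $(\theta,s,g)$. The set

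$$
\mathcal K=\Theta\times\big(\{(s(t),g(t),\varepsilon(t)):t\ge0\}\cup\{0\}\big)
$$

is compact, and strict feasibility holds on it because $s\ge0$. Its points with $\varepsilon=0$ have $s=0$ and $g=0$, so they are regular. Since $s$, $g$ and $\varepsilon$ have finite fuel on $[0,\infty)$, (11) gives (12). ∎

For a periodic signal, the fuel per unit time therefore stays bounded on average as $c(t)\to\infty$. Two further consequences follow.

**Remark 1.** The proof uses only that $g$ tends to zero and has finite fuel. A double integrator with prescribed initial position and velocity can impose $\ddot g+2\dot g+g=0$ on $g=\nabla_x\Phi(z,t)$. The resulting acceleration command also obeys (12), with a constant that depends on $\dot g(0)$ as well.

**Remark 2.** Let $B$ be a closed ball of regular parameters. Apply (11) to parallel segments in $B$, and use Fubini's theorem and polarization. This gives

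$$
\sup_{0<\varepsilon\le1}\int_B\|\nabla_{\theta\theta}X(\theta,\varepsilon)\|\,d\theta<\infty .
$$

So the Hessian of a barrier-smoothed controller is bounded in mean, uniformly in the barrier weight.

## IV. Sharpness

This section examines the roles of the constant rank condition and of the logarithm.

### A. The constant rank condition

Consider the projection of a moving point $y$ onto a set with moving right-hand sides,

$$
\min_x\tfrac12|x-y|^2\quad\text{s.t.}\quad f_j(x,\theta)\le\beta_j,\quad j=1,\dots,p, \tag{13}
$$

with parameter $(\theta,y,\beta)$.

**Theorem 3.** Let the constraints satisfy Assumption 1 and be strictly feasible at $\bar\theta$. Let $\bar x$ be any feasible point at $\bar\theta$. The barrier minimizer of (13) satisfies (11) for all curves with $\varepsilon>0$ in some neighborhood of $(\theta,y,\beta,\varepsilon)=(\bar\theta,\bar x,0,0)$ if and only if the constant rank condition holds at $(\bar x,\bar\theta)$.

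*Proof.* Sufficiency is Theorem 1. Necessity is proved in Appendix D. ∎

Without constant rank, the flow can be expensive even when the optimizer is cheap to follow. Take

$$
\min_{x\in\mathbb R^2}\tfrac12(x_1+1)^2+\tfrac12x_2^2\quad\text{s.t.}\quad x_1\ge\theta+x_2^2,\quad x_1\ge-\theta,\quad x_2\ge0, \tag{14}
$$

with $\theta(t)=\sin t$. All hypotheses of [1] hold. The optimizer is $(|\sin t|,0)$, and its velocity has total variation $O(T)$ on $[0,T]$.

**Proposition 1.** For (14), let $c(t)=e^{\gamma t}$ with $\gamma>0$, let $s\equiv0$, and start (3) at the minimizer of $\Phi(\cdot,0)$. Then $J_T(z)\ge\sqrt{c(T)}/32$ for $T=2\pi k$ and all large integers $k$.

*Proof.* The example is worked out in Appendix E. ∎

### B. The logarithm

For $0<\delta\le1/2$, the function $\varphi(u)=-\log u+\delta\sin(\log u)$ is a smooth, strictly convex barrier within $\delta$ of the logarithmic one. For $t\in[0,1]$, let $z_c(t)$ minimize

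$$
\tfrac12x_1^2+\tfrac12(x_2+1)^2+\frac1c\big[\varphi(x_2)+\varphi(x_2+x_1+t)+2\varphi(x_2-x_1+t)\big]. \tag{15}
$$

This problem has four linear constraints with fixed normals, the last listed twice, and its data move at constant velocity. With $\delta=0$, Theorem 1 would bound $J_1(z_c)$ uniformly in $c\ge1$.

**Proposition 2.** For each $\delta\in(0,1/2]$ there is $\eta>0$ such that $J_1(z_c)\ge\eta\log c$ for all large $c$.

*Proof.* The argument is given in Appendix F. ∎

## V. Conclusions

We showed that the interior point flow achieves vanishing tracking error with fuel bounded by an affine function of the fuel of the moving data. The bound allows dependent constraints, zero multipliers and arbitrarily many changes of the active set. It rests on the constant rank condition and on the scale invariance of the logarithm, and counterexamples show that neither can simply be dropped. The constant comes from a compactness argument, and we have not estimated its dependence on the dimension.

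## Appendix

### A. Proof of Lemma 1

For $\eta>0$ let $N=(|Y|^2+\eta)^{1/2}$. Then $|\dot N|\le|\dot Y|$ and

$$
\ddot N=\frac{N^2|\dot Y|^2-(Y^T\dot Y)^2}{N^3}+\frac{Y^T\ddot Y}{N}\ge\frac{(Y_1\dot Y_2-Y_2\dot Y_1)^2}{N^3}-|\ddot Y|.
$$

Multiply by $\chi$ and integrate $\chi\ddot N$ by parts. Monotone convergence as $\eta\downarrow0$ gives (8). ∎

### B. Proof of Lemma 2

By homogeneity we take $|v|=1$. Dots denote derivatives at $w$ along the straight line with direction $v$. Implied constants do not depend on $w$ or $v$, and we shrink $\mathcal N$ finitely many times. In particular $\varepsilon\le1$. Put

$$
u_j=-f_j(X,\theta),\qquad\lambda_j=\varepsilon^2/u_j,\qquad d_j=\varepsilon^2/u_j^2 .
$$

**Step 1: Adapted coordinates.** The point $X$ minimizes the Lagrangian $f_0+\sum_j\lambda_jf_j$. If $x^\dagger$ is strictly feasible at $\theta_0$, strong convexity gives

$$
f_0(x^\dagger,\theta)+\sum_j\lambda_jf_j(x^\dagger,\theta)\ge f_0(X,\theta)-p\varepsilon^2+\tfrac m2|X-x^\dagger|^2 .
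$$

Since $f_0$ is bounded below uniformly for $\theta$ near $\theta_0$, the quantities $X$, $\lambda_j$ and $u_j$ are bounded. Limit points of $(X,\lambda)$ as $w\to(\theta_0,0)$ satisfy the optimality conditions of (1). Hence $X\to x^\star(\theta_0)$.

Call constraint $j$ *tight* at $w$ if $u_j\le\varepsilon$. All other constraints have $\lambda_j<\varepsilon$. For small $\mathcal N$, tight constraints are active at $(x^\star(\theta_0),\theta_0)$, so the constant rank condition applies to them. Go through the tight constraints in order of increasing $u_j$, and keep each one whose gradient is independent of those already kept. Let $I$ be the resulting set.

Complete the functions $-f_i$, $i\in I$, by linear functions of $x$ to a $\theta$-dependent $C^3$ coordinate system $\xi$ near $x^\star(\theta_0)$, ranging over a box. We call the added coordinates *free*. We fix one such system for each of the finitely many possible sets $I$. The set $I$ is chosen at $w$ and is held fixed when we differentiate.

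Write $F(\xi,\theta)$ and $U_j(\xi,\theta)$ for $f_0$ and $-f_j$ in these coordinates. Let $F_k=\partial F/\partial\xi_k$, $b_{jk}=\partial U_j/\partial\xi_k$, and $b_j=(b_{jk})_k$. Give coordinate $k$ the scale $\tau_k=\varepsilon$ if it is free, and $\tau_k=\xi_k$, evaluated at $w$, otherwise. Then $0<\tau_k\le\varepsilon$, and

$$
U_j\text{ does not depend on }\xi_k\text{ unless }\tau_k\le u_j. \tag{16}
$$

For a constraint that is not tight, (16) says nothing. The gradient of a tight constraint lies in the span of the kept gradients whose slacks are at most $u_j$. By constant rank this holds on the whole box, which proves (16).

The optimality condition for (5) reads

$$
F_k=\sum_j\lambda_jb_{jk}. \tag{17}
$$

Let $H=\nabla_{\xi\xi}F-\sum_j\lambda_j\nabla_{\xi\xi}U_j$. The gradient of the Lagrangian vanishes at $X$, so $H$ is congruent to the Hessian of the Lagrangian in $x$ through the Jacobian of the coordinates. Thus $H$ is bounded and uniformly positive definite.

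We next center the free coordinates. We may assume that each set $I$ selected in $\mathcal N$ is selected along a sequence $w\to(\theta_0,0)$. Tight constraints do not depend on the free coordinates. Hence $F_k=O(\varepsilon)$ for free $k$, and the free block of $\nabla_{\xi\xi}F$ differs from that of $H$ by $O(\varepsilon)$. In the limit, the free gradient of $F$ vanishes and its free Hessian is positive definite.

By the implicit function theorem, the restriction of $F$ to $\{U_i=0,\ i\in I\}$ has a nondegenerate local minimizer that is $C^2$ in $\theta$. Translate the free coordinates so that this minimizer is $\xi=0$. The functions $F_k$, $U_j$, $b_{jk}$ and $x$ remain $C^2$ in $(\xi,\theta)$. At $X$, the free gradient and the other coordinates are $O(\varepsilon)$, so the free coordinates are $O(\varepsilon)$ too. Therefore $|\xi_k|\lesssim\tau_k$ for all $k$.

Define

$$
\ell_j(\theta)=U_j(0,\theta),\qquad\kappa_k(\theta)=F_k(0,\theta),\qquad\sigma_k=\varepsilon^2\big/\sqrt{\kappa_k^2+\varepsilon^2}.
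$$

The functions $h_i$ of the lemma are all the $\ell_j$ and $\kappa_k$, for all sets $I$. With $\hat u_j=\min(u_j,\varepsilon)$, Taylor's formula and (16) give

$$
u_j=\ell_j+b_j^T\xi+O(\hat u_j^2),\qquad F_k=\kappa_k+(\nabla_{\xi\xi}F\,\xi)_k+O(\varepsilon^2). \tag{18}
$$

Also, (16) and (17) give $|F_k|\lesssim\varepsilon^2/\tau_k$. Consequently

$$
|\ell_j|\lesssim u_j,\qquad|F_k|\lesssim\varepsilon^2/\sigma_k,\qquad\tau_k\lesssim\sigma_k\le\varepsilon. \tag{19}
$$

**Step 2: The Hessian and the speed.** The Hessian of the barrier function in $\xi$ is $K=H+\sum_jd_jb_jb_j^T$. Put $\omega_k=\varepsilon^2/\tau_k^2\ge1$ and $\Omega=\operatorname{diag}(\omega_k)$. The terms with $j\in I$, together with $H$, give $K\succeq\Omega/C$. By (16), $|K_{kl}|\lesssim\min(\omega_k,\omega_l)$.

So $\Omega^{-1}K$ has bounded entries and determinant at least $C^{-n}$, and its inverse $K^{-1}\Omega$ is bounded. Since $K$ is symmetric,

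$$
|(K^{-1})_{kl}|\lesssim\min(\tau_k,\tau_l)^2/\varepsilon^2. \tag{20}
$$

We have $\dot\lambda_j=-d_j\dot u_j+2\varepsilon\dot\varepsilon/u_j$. When $\tau_k\le u_j$, both $d_j$ and $\varepsilon/u_j$ are at most $\omega_k$. Differentiating (17) therefore gives $(K\dot\xi)_k=O(\omega_k)$. By (20), $\dot\xi=O(1)$, which proves (9).

**Step 3: Each slack is comparable to a member of $\mathcal G$.** By (17) and (18),

$$
(K\xi)_l=\sum_jd_jb_{jl}(u_j-\ell_j)+O(\varepsilon)=F_l-\sum_jd_jb_{jl}\ell_j+O(\varepsilon).
$$

Suppose that $k$ is not free, so that $\xi_k=\tau_k$. Applying (20), (19) and (16) yields

$$
\tau_k\lesssim\sum_l\frac{\min(\tau_k,\sigma_l)^2}{\sigma_l}+\sum_j|\ell_j|\,\frac{\min(\tau_k,u_j)^2}{u_j^2}. \tag{21}
$$

Some term on the right is at least a constant times $\tau_k$. Note that $ab\lesssim\min(a,b)^2$ implies $a\asymp b$. If the term is in the first sum, then $\tau_k\asymp\sigma_l$. If it is in the second, then $|\ell_j|\lesssim u_j$ gives $\tau_k\asymp u_j$, and in turn $\tau_k\asymp|\ell_j|$. For free $k$ we have $\tau_k=\varepsilon$.

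By (16) and (18), each $u_j$ is comparable to $|\ell_j|$ or to some $\tau_k$. Thus for each number $a$ among the $u_j$, $\tau_k$ and $\sigma_k$, we can choose $G_a\in\mathcal G$ with $|G_a|\asymp a$ at $w$.

**Step 4: A common rate at each scale.** Let $E=1+\sum Q(G_1,G_2)$ be the bracket in (10), and define

$$
DG=\dot G-(\dot\varepsilon/\varepsilon)\,G,\qquad R(a)=DG_a/G_a .
$$

Members of $\mathcal G$ have bounded derivatives, so $|R(a)|\lesssim1/\min(a,\varepsilon)$. Since $DG-R(a)G=(G_a\dot G-G\dot G_a)/G_a$, definition (7) gives

$$
|DG-R(a)G|\lesssim\sqrt{aE}\qquad\text{if }G\in\mathcal G\text{ and }|G|\lesssim a. \tag{22}
$$

Applying this to $G_a$ at another of the scales, $a'$, gives

$$
a\,|R(a)-R(a')|\lesssim\sqrt{a'E}\qquad\text{if }a\lesssim a'. \tag{23}
$$

We also have

$$
|D\kappa_k|\le\varepsilon^2\sigma_k^{-3/2}\sqrt E,\qquad\tau_k|R(\tau_k)|\lesssim\sqrt{\sigma_kE}. \tag{24}
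$$

The first inequality is $Q(\kappa_k,\varepsilon)\le E$. For the second, direct differentiation gives

$$
\frac{D\sigma_k}{\sigma_k}=-\frac{\kappa_kD\kappa_k}{\kappa_k^2+\varepsilon^2},
$$

so $|D\sigma_k|\le\sqrt{\sigma_kE}$. By (22), $\sigma_k|R(\sigma_k)|\lesssim\sqrt{\sigma_kE}$. Now use (23) with $\tau_k\lesssim\sigma_k$.

**Step 5: The slacks follow the common rates.** By (16), $\partial_\theta U_j(\xi,\theta)-\partial_\theta U_j(0,\theta)=O(\hat u_j)$. The corresponding difference for $F_k$ is $O(\varepsilon)$. The chain rule, (18) and $|\dot\varepsilon/\varepsilon|\le1/\varepsilon$ then give

$$
Du_j=D\ell_j+b_j^TD\xi+O(\hat u_j),\qquad DF_k=D\kappa_k+(\nabla_{\xi\xi}F\,D\xi)_k+O(\varepsilon). \tag{25}
$$

Moreover $D\lambda_j=-d_jDu_j$, and $\dot b_{jk}=O(1)$ by Step 2. Hence (17) and (16) give

$$
DF_k=-\sum_jd_jb_{jk}Du_j+O(\varepsilon^2/\tau_k). \tag{26}
$$

Since $D\xi=O(1)$, (16) also gives $\sum_j\lambda_j(\nabla_{\xi\xi}U_j\,D\xi)_k=O(\varepsilon^2/\tau_k)$. Combining these relations,

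$$
(KD\xi)_k=-D\kappa_k-\sum_jd_jb_{jk}D\ell_j+O(\varepsilon^2/\tau_k). \tag{27}
$$

We compare $D\xi$ with the vector $\zeta$ given by $\zeta_k=R(\tau_k)\xi_k$. By (24), $|\zeta|\lesssim\sqrt{\varepsilon E}$. By (16) and (23),

$$
b_j^T\zeta=R(u_j)\,b_j^T\xi+O(\sqrt{u_jE}).
$$

By (19) and (22), $D\ell_j=R(u_j)\ell_j+O(\sqrt{u_jE})$. Add these two relations and use (18). Its remainder contributes $|R(u_j)|\hat u_j^2\lesssim\hat u_j\lesssim\sqrt{u_jE}$, so

$$
b_j^T\zeta+D\ell_j=R(u_j)u_j+O(\sqrt{u_jE}). \tag{28}
$$

Subtract $K\zeta$ from (27), insert (28), and use (17) to obtain

$$
\begin{aligned}
(K(D\xi-\zeta))_k={}&-D\kappa_k-R(\tau_k)F_k-\sum_j\lambda_jb_{jk}\big(R(u_j)-R(\tau_k)\big)\\
&+O\Big(\sum_{j:\,u_j\ge\tau_k}d_j\sqrt{u_jE}+\sqrt{\varepsilon E}+\varepsilon^2/\tau_k\Big).
\end{aligned}
$$

By (19), (23) and (24), the six terms are bounded, in order, by a constant times $\varepsilon^2\sqrt E$ times

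$$
\sigma_k^{-3/2},\qquad\sigma_k^{-1/2}\tau_k^{-1},\qquad u_j^{-1/2}\tau_k^{-1},\qquad u_j^{-3/2},\qquad\varepsilon^{-3/2},\qquad\tau_k^{-1}.
$$

Only indices with $u_j\ge\tau_k$ occur, so each of these is $O(\tau_k^{-3/2})$. Now (20) gives

$$
|D\xi_l-\zeta_l|\lesssim\sqrt E\,\sum_k\min(\tau_k,\tau_l)^2\,\tau_k^{-3/2}\lesssim\sqrt{\tau_lE}.
$$

In particular $|D\xi|\lesssim\sqrt{\varepsilon E}$. By (16), (25) and (28), we also get $Du_j=R(u_j)u_j+O(\sqrt{u_jE})$. Put $r_j=Du_j/u_j$. Using (23), (24) and (25) once more,

$$
|r_j-R(\tau_k)|\lesssim\frac{\sqrt{u_jE}}{\tau_k}\ \ \text{if }\tau_k\le u_j,\qquad|DF_k|\lesssim\varepsilon^2\sigma_k^{-3/2}\sqrt E. \tag{29}
$$

**Step 6: The acceleration.** Along a straight line $\ddot\varepsilon=0$, so differentiating $\lambda_j=\varepsilon^2/u_j$ twice gives

$$
\ddot\lambda_j=-d_j\ddot u_j+2\lambda_jr_j^2 .
$$

By Step 2, $\ddot u_j=b_j^T\ddot\xi+O(1)$, and $\dot\lambda_j=O(\omega_k)$ when $\tau_k\le u_j$. Differentiating (17) twice and using (16) therefore yields

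$$
(K\ddot\xi)_k=2\sum_j\lambda_jb_{jk}r_j^2+O(\omega_k). \tag{30}
$$

Write $R=R(\tau_k)$. By (17),

$$
\sum_j\lambda_jb_{jk}r_j^2=\sum_j\lambda_jb_{jk}(r_j-R)^2+2R\sum_jd_jb_{jk}Du_j-R^2F_k .
$$

By (29), each term of the first sum is $O(\lambda_ju_jE/\tau_k^2)=O(\omega_kE)$. By (24), (26) and (29), the middle term is at most a constant times

$$
\frac{\sqrt{\sigma_kE}}{\tau_k}\Big(\varepsilon^2\sigma_k^{-3/2}\sqrt E+\frac{\varepsilon^2}{\tau_k}\Big)\lesssim\omega_kE .
$$

By (19) and (24), the last term is at most a constant times $(\sigma_kE/\tau_k^2)(\varepsilon^2/\sigma_k)=\omega_kE$.

Hence $(K\ddot\xi)_k=O(\omega_kE)$, and (20) gives $\ddot\xi=O(E)$. Since $x$ is a $C^2$ function of $(\xi,\theta)$ and $\dot\xi=O(1)$, this proves (10). ∎

### C. Proof of Theorem 1

Write $J=J_T(w)$. Then $\max|\dot w|\le J$. Because $\mathcal K$ is bounded,

$$
\int_0^T|\dot w|^2dt=\big[w^T\dot w\big]_0^T-\int_0^Tw^T\ddot w\,dt\lesssim J .
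$$

Near a point of $\mathcal K$ with $\varepsilon>0$ the map $X$ is $C^2$, so (9) and (10) hold there with $\mathcal G$ empty. Lemma 2 covers the remaining points. Choose a finite subcover of $\mathcal K$ and a smooth, compactly supported partition of unity subordinate to it. Let $\chi$ be one member of the partition, evaluated along $w$.

For $G_1,G_2$ in the corresponding family $\mathcal G$, the quantities $\dot\chi$, $\dot G_1$ and $\dot G_2$ are $O(|\dot w|)$. Lemma 1 gives

$$
\int_0^T\chi\,Q(G_1,G_2)\,dt\lesssim J+\int_0^T\chi\big(|\ddot G_1|+|\ddot G_2|\big)\,dt. \tag{31}
$$

If $G$ is $\varepsilon$ or some $h_i$, then $|\ddot G|\lesssim|\ddot w|+|\dot w|^2$, so $\int\chi|\ddot G|\lesssim J$. By (31), $\int\chi\,Q(h_i,\varepsilon)\lesssim J$.

Every other $G\in\mathcal G$ is a smooth, positively homogeneous function of degree one of $Y=(h_i,\varepsilon)\neq0$. Its gradient in $Y$ is bounded. Its Hessian is $O(1/|Y|)$ and annihilates $Y$. Thus $|\ddot G|\lesssim|\ddot Y|+Q(h_i,\varepsilon)$, and again $\int\chi|\ddot G|\lesssim J$.

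The left side of (31) is therefore $O(J)$ for all pairs. Finally,

$$
\frac{d^2}{dt^2}X(w)=X'(w)\ddot w+X''(w)[\dot w,\dot w].
$$

Apply (9) and (10), integrate against $\chi$, and sum over the partition. The initial speed is bounded by (9). ∎

### D. Proof of necessity in Theorem 3

Applied to short straight curves, (11) bounds $X'$ near the base point. Suppose that the constant rank condition fails. Rank is lower semicontinuous. So there are a set $S$ of active constraints and points $(x_\nu,\theta_\nu)\to(\bar x,\bar\theta)$ such that the gradients indexed by $S$ are independent at each $(x_\nu,\theta_\nu)$ and dependent in the limit. Let $A_\nu$ have these gradients as rows.

Fix $\nu$. Set $u_j=\varepsilon^{3/2}$ for $j\in S$, and $u_j=\varepsilon^{1/2}-f_j(\bar x,\bar\theta)$ otherwise. Choose

$$
\beta_j=f_j(x_\nu,\theta_\nu)+u_j,\qquad y=x_\nu+\sum_j\frac{\varepsilon^2}{u_j}\nabla_xf_j(x_\nu,\theta_\nu).
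$$

The barrier minimizer at $(\theta_\nu,y,\beta,\varepsilon)$ is then $x_\nu$. This parameter is near the base point when $\nu$ is large and $\varepsilon$ is small.

The barrier Hessian equals $H+\varepsilon^{-1}A_\nu^TA_\nu$, where $H$ tends to the identity as $\varepsilon\to0$. Hence

$$
\frac{\partial X}{\partial\beta_S}=H^{-1}A_\nu^T\big(\varepsilon I+A_\nu H^{-1}A_\nu^T\big)^{-1}\longrightarrow A_\nu^T(A_\nu A_\nu^T)^{-1}.
$$

The norm of the limit is the reciprocal of the least singular value of $A_\nu$. It diverges as $\nu\to\infty$, contradicting the bound on $X'$. ∎

### E. Proof of Proposition 1

The initial gradient vanishes, so $z(t)=X(\sin t,\varepsilon(t))$. Let $u_1=z_1-\theta-z_2^2$, $u_2=z_1+\theta$ and $\lambda_j=\varepsilon^2/u_j$. Optimality gives

$$
\lambda_1+\lambda_2=1+z_1>1,\qquad z_2=\varepsilon\big/\sqrt{1+2\lambda_1}.
$$

Also $u_1=u_2-2\theta-z_2^2$. If $\theta=0$, then $u_1<u_2$, so $\lambda_1>1/2$ and $z_2<\varepsilon/\sqrt2$. If $\theta\le-3\varepsilon^2$, then $u_1\ge5\varepsilon^2$, so $z_2\ge\varepsilon/\sqrt{1.4}$.

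The first case occurs at $T=2\pi k$. For large $k$, the second occurs at time $T-4\varepsilon(T)^2$. Between these times $z_2$ falls by more than $\varepsilon(T)/8$. Its speed is therefore at least $1/(32\,\varepsilon(T))$ at some instant, and $J_T(z)\ge\max_{[0,T]}|\dot z|$. ∎

### F. Proof of Proposition 2

Let $\varepsilon=c^{-1/2}$, write $z_c=(x_1,x_2)$, and let $u_0,u_1,u_2$ be the three arguments of $\varphi$ in (15). Put $\psi(u)=1-\delta\cos(\log u)\in[1/2,3/2]$ and $\lambda_j=\varepsilon^2\psi(u_j)/u_j$. Optimality gives

$$
x_1=\lambda_1-2\lambda_2,\qquad x_2+1=\lambda_0+\lambda_1+2\lambda_2. \tag{32}
$$

If $x_1\ge0$, then $u_1\ge t$ and $2\lambda_2\le\lambda_1$. If $x_1<0$, then $u_2\ge t$ and $\lambda_1<2\lambda_2$. In both cases $\lambda_1$ and $\lambda_2$ are $O(\varepsilon^2/t)$, and so $u_1,u_2\gtrsim t$.

Consider any sequence of pairs $(\varepsilon,a)$ with $\log a\in2\pi\mathbb Z$, $a/\varepsilon^2\to\infty$ and $a/\varepsilon\to0$. Let $t=a\vartheta$ for a fixed $\vartheta\in[1,e^{2\pi}]$. Then $\lambda_1,\lambda_2\to0$, so $\lambda_0\ge1-o(1)$. Hence $x_2=O(\varepsilon^2)=o(t)$, and feasibility gives $x_1=O(t)$.

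Multiply the first equation of (32) by $t/\varepsilon^2$. Its left side tends to zero. Every limit point $h$ of $x_1/t$ therefore lies in $(-1,1)$ and solves

$$
\frac{\psi(\vartheta(1+h))}{1+h}=\frac{2\,\psi(\vartheta(1-h))}{1-h}. \tag{33}
$$

Since $\psi(u)/u$ is strictly decreasing, the solution $h(\vartheta)$ is unique. Thus $x_1(a\vartheta)/a\to\vartheta h(\vartheta)$, and $h(1)=h(e^{2\pi})$.

If $\vartheta h(\vartheta)$ were affine, then $h$ would be constant. Averaging (33) over $\log\vartheta$ would give $h=-1/3$, and then $\psi(2\vartheta/3)=\psi(4\vartheta/3)$ throughout the interval, which is false. So the limit has two different secant slopes.

The integral $\int|\ddot x_1|\,dt$ is unchanged by the rescaling. By the mean value theorem, and because the sequence was arbitrary, there are $M,\eta_0>0$ such that

$$
\int_a^{ae^{2\pi}}|\ddot x_1|\,dt\ge\eta_0\qquad\text{whenever }\log a\in2\pi\mathbb Z\text{ and }M\varepsilon^2\le a\le\varepsilon/M .
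$$

These intervals have disjoint interiors, and there are $(\log c)/(4\pi)-O(1)$ of them. ∎
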